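# How Many Sets of Centers Are Needed to Serve Every Smooth Kernel?

Claude

*Autonomous unpublished manuscript*

***Abstract*—For kernels of class $C^{2k}$ in dimension $n$, the fill distance gives an error of order $N^{-k/n}$ from $N$ centers. Centers adapted to the kernel improve the $L_2$ error by a factor $N^{-1/2}$. We ask how much of this gain is available from a list of $M$ sets of centers fixed before the kernel is known. We determine the minimax $L_q$ and quadrature errors up to constants, for all $N$ and $M$, except at one critical smoothness where a logarithmic gap remains. For $k>n/2$, a list of $N$ sets achieves the adapted $L_2$ rate up to $\sqrt{\log N}$, and removing this factor takes exponentially many sets. We also show that equispaced centers on an interval have exponent $k+1/(4k+4)$ for most $N$, and that this is sharp.**

## I. Introduction

Young and Leith [1] bound the error of kernel interpolation and regression by $Ch^k$, where $h$ is the fill distance of the centers and the kernel is only assumed to be of class $C^{2k}$. They close by asking whether other descriptions of the centers give other bounds.

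No description of a single set of centers can improve the resulting rate $N^{-k/n}$, even for quadrature. The reason is that we may take the kernel $f(x)f(y)$, where $f$ is a sum of bumps placed between the centers. But this kernel is built against one particular set, and on most other sets it has no error at all. This raises a question: *how many sets of centers can one smooth kernel defeat at once?* Equivalently, if we prepare $M$ sets in advance, how good is the best of them for a kernel revealed later?

The question does not arise for Sobolev kernels, where one quasi-uniform set has optimal order. In the class of [1] it decides what a convergence experiment can show, because such an experiment keeps the kernel fixed and changes the centers.

## II. Related Work

The closest work is that of Griebel and Woźniakowski [3], who treat the two extreme cases. For kernels of given smoothness they show that algorithms independent of the kernel have exponent $k/n$. Algorithms that depend on it have exponent $k/n+1/2$ for integration, and between $k/n+1/(4+4k/n)$ and $k/n+1/2$ for approximation. The later sampling theorem of [4] gives the upper endpoint. We know of no earlier result for the lists between these extremes. In our setting the estimator may use the kernel, and only the list may not.

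For Sobolev spaces, the quality of a set is determined by the distance function to it [5]. The number of random bits needed in Monte Carlo integration is studied in [6], and the simplest of our lower bounds uses the same reduction. There the integrand is fixed before the points are drawn, whereas we take the worst function separately for each set.

Several of our tools are borrowed. Lemma 2 and its use in counting level sets follow the entropic descent method of Burstein, Iosevich and Krause [7], which sharpens [8]. We use Grothendieck's inequality as it is used for the max-norm in [9]. Lemma 3 is an auxiliary estimate in the spirit of the barrier method [10] and the determinant-weighted small-ball inequalities of [11]. Averaging over the number of nodes [12] and lower bounds by aliasing [13] are familiar from lattice rules.

## III. Outline of Result

Let $E_2(N,M)$ be the worst case $L_2$ error of the best of $M$ prepared sets of $N$ centers, for the worst kernel and the best list. When $k>n/2$, our main result, Theorem 4, says that

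$$E_2(N,M)\asymp N^{-k/n}\left(\frac{\log 2M}{M}+\frac{\log(2+N/\log 2M)}{N}\right)^{1/2}.$$

The error falls until $M$ is about $N$. Its order then stays the same all the way to $M=\exp(N^{0.99})$. It reaches $N^{-k/n-1/2}$ only when $\log M$ is of order at least $N$.

Section IV reduces the problem to one about vectors in a unit ball. Sections V and VI prove the upper and lower bounds. Section VIII treats fixed sequences, random centers and equispaced centers.

## IV. Reproducing Kernel Hilbert Spaces

Let $\mathcal X\subset\mathbb R^n$ be nonempty, bounded and open, and satisfy an interior cone condition with radius $R_0$ and angle $\varphi<\pi/2$. Let $\mu$ be the uniform probability measure on $\mathcal X$ and $\|\cdot\|_q$ the norm of $L_q(\mu)$. We fix an integer $k\ge1$ and $1\le q<\infty$, and put $p=\max(q,2)$. Constants $c,C>0$, including those in $\asymp$, depend only on $\mathcal X,k,q$.

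Let $\mathbb K$ be the set of real symmetric positive semidefinite kernels $\mathcal K\in C^{2k}(\mathcal X\times\mathcal X)$ whose partial derivatives of orders $0,\dots,2k$ are bounded by $1$. The reproducing kernel Hilbert space $\mathcal H_{\mathcal K}$, with norm $\|\cdot\|$, is separable and contained in $C^k(\mathcal X)$, and by [14, Cor. 4.36]

$$|D^\alpha f(x)|\le\|f\|,\qquad |\alpha|\le k. \tag{1}$$

For $g\in\mathcal H_{\mathcal K}$ and a finite set $X\subset\mathcal X$, let $\hat g_\lambda$ minimise $\sum_{x\in X}(u(x)-g(x))^2+\lambda\|u\|^2$, and let $\hat g_0$ be the interpolant of least norm. Put $f=g-\hat g_\lambda$. For $\lambda>0$, the optimality condition tested against $f$ reads $\sum_Xf(x)^2=\lambda\langle g-f,f\rangle$. Hence $\|f\|\le\|g\|$ and

$$\|f\|^2+\lambda^{-1}\sum_{x\in X}f(x)^2=\langle g,f\rangle\le\|g\|^2. \tag{2}$$

For $\lambda=0$, $f$ is the orthogonal projection of $g$ onto the functions vanishing on $X$.

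**Definition 1.** Let $e_{q,\lambda}(\mathcal K,X)=\sup_{\|g\|\le1}\|g-\hat g_\lambda\|_q$, and let

$$e_q(\mathcal K,X)=e_{q,0}(\mathcal K,X)=\sup\{\|f\|_q:\|f\|\le1,\ f|X=0\}.$$

The quadrature error $e_{\rm int}$ is defined with $|\int f\,d\mu|$ in place of $\|f\|_q$. Set

$$E_q(N,M)=\inf_{|X_1|,\dots,|X_M|\le N}\ \sup_{\mathcal K\in\mathbb K}\ \min_{i\le M}e_q(\mathcal K,X_i),$$

and define $E_{\rm int}$ likewise.

If $f|X=0$ then $f$ and $-f$ give the same data. So no method using values on $X$ has worst case error below $e_q$, or below $e_{\rm int}$ for quadrature.

Our sets of centers will share a regular part $G$. The next lemma describes what remains unknown after sampling on it.

**Lemma 1.** *For every $N\ge1$ there are a set $G\subset\mathcal X$ with $|G|\le CN$, integers $B_j\le CN2^{jn}$, and Borel functions $\phi_{j,b}$ ($j\ge0$, $1\le b\le B_j$) with $\sum_b|\phi_{j,b}|\le2^{-jk-1}$, such that the following holds for every $\mathcal K\in\mathbb K$. Give $\mathcal H_{\mathcal K}$ the Hilbert norm*

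$$\|f\|_*^2=\|f\|^2+N^{2k/n}\sum_{x\in G}f(x)^2.$$

*Then there are vectors $w_{j,b}$ with $\|w_{j,b}\|_*\le1$ for which*

$$f(x)=C_1N^{-k/n}\langle f,v(x)\rangle_*,\qquad v(x)=\sum_{j,b}\phi_{j,b}(x)w_{j,b}, \tag{3}$$

*for all $f\in\mathcal H_{\mathcal K}$, where $C_1\ge1$ is a constant.*

*Proof.* Put $\delta_j=R_02^{-j}N^{-1/n}$. The cone at $x$, cut to radius $\delta_j$, is convex and contains a ball of radius $\delta_j\sin\varphi/(1+\sin\varphi)$ [2, Lemma 3.7]. It therefore contains a closed cube of the lattice with side $c\delta_j$. Enumerate these cubes and assign $x$ to the first $Q$ such that $\operatorname{co}(\{x\}\cup Q)$ lies in $\mathcal X$ and within distance $\delta_j$ of $x$. This gives a Borel partition into at most $CN2^{jn}$ cells.

In each cube used, place a scaled copy of a fixed unisolvent set for polynomials of degree less than $k$, and let $p_Qf$ be the polynomial interpolant. Let $G$ consist of the nodes at level $0$.

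Suppose $x$ is assigned to $Q$. By (1), the Taylor polynomial $T_xf$ of degree $k-1$ is within $C\delta_j^k\|f\|$ of $f$ on $Q$. Since $p_Qf-T_xf=p_Q(f-T_xf)$, scaling gives

$$|D^\alpha(p_Qf-f)(x)|\le C\delta_j^{k-|\alpha|}\|f\|,\qquad|\alpha|<k. \tag{4}$$

Put $P_jf(x)=p_Qf(x)$ and $P_{-1}=0$. Then $f=\sum_{j\ge0}(P_j-P_{j-1})f$ uniformly.

The common refinement of levels $j$ and $j-1$ has at most $CN2^{jn}$ nonempty pieces, because the two cubes assigned to a point are within $3\delta_j$ of each other. On a piece containing $x_0$, write

$$(P_j-P_{j-1})f(x)=\sum_{|\alpha|<k}\ell_\alpha(f)\left(\frac{x-x_0}{\delta_j}\right)^\alpha .$$

Here $|x-x_0|\le2\delta_j$ and $|\ell_\alpha(f)|\le C\delta_j^k\|f\|_*$. For $j\ge1$ the latter follows from (4) at $x_0$. For $j=0$ it follows from $|\ell_\alpha(f)|\le C\max_G|f|$. Taking Riesz representers and normalising gives (3). □

Let $\mathcal V$ be the set of all maps $v$ of the form (3) with the $w_{j,b}$ in the unit ball of $\ell_2$. These satisfy $|v(x)|\le1$. For finite $Y\subset\mathcal X\setminus G$ define

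$$\Delta(v,Y)=\sup\Big\{\|\langle u,v(\cdot)\rangle\|_q:\ |u|\le1,\ \sum_{y\in Y}\langle u,v(y)\rangle^2\le1\Big\}.$$

By (2) and (3), every $\mathcal K\in\mathbb K$ has a $v\in\mathcal V$ such that, for all such $Y$,

$$e_{q,\lambda}(\mathcal K,G\cup Y)\le C_1N^{-k/n}\Delta(v,Y),\qquad0\le\lambda\le N^{-2k/n}. \tag{5}$$

## V. Upper Bounds on Convergence Rate

We first bound the average of $\Delta^q$ over a random list, and then show that the best member of a very long list does better. The first step uses the following form of entropic descent [7].

**Lemma 2.** *Let $\mathcal A$ be a finite family of functions from a finite set $D$ to $[-1,1]$. For finite multisets $I_1,\dots,I_t$ in $D\times\{\pm1\}$, let $[I_1,\dots,I_t]$ be the mean of $\omega\in\mathcal A$ under the distribution*

$$\pi(\omega)\propto\exp\Big(\sum_{r\le t}2^{-r}\sum_{(z,\sigma)\in I_r}\sigma\,\omega(z)\Big).$$

*For every $F\in\operatorname{co}\mathcal A$ there are $I_1,I_2,\dots$ such that $|F-[I_1,\dots,I_t]|\le2^{-t}$ on $D$ for all $t\ge1$, and $\sum_t4^{-t}|I_t|\le2\log|\mathcal A|$.*

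*Proof.* Write $F$ as the mean of a distribution $\pi^*$, and start with $\pi$ uniform, so that $\mathrm{KL}(\pi^*\|\pi)\le\log|\mathcal A|$. At stage $t$ put $\eta=2^{-t}$. While some $(z,\sigma)$ has $\sigma(F(z)-\mathbb E_\pi\omega(z))>\eta$, add it to $I_t$. By Hoeffding's lemma, this changes the divergence by

$$-\eta\sigma F(z)+\log\mathbb E_\pi e^{\eta\sigma\omega(z)}\le-\eta^2+\eta^2/2.$$

The divergence is nonnegative, so every stage ends and the stated sum is bounded. □

Let $\psi(x)=x\log(e/x)$ on $[0,1]$ and $\psi(x)=1$ for $x\ge1$. Put $\Psi=\psi$ if $q\ge2$, and $\Psi(x)=x^{q/2}$ if $q<2$. Then $\Psi$ is nondecreasing, concave and subadditive, and $\Psi(ax)\le a^{q/p}\Psi(x)$ for $a\ge1$. Let $\Lambda=1$ if $k\ne n/p$, and $\Lambda=(1+\log M)^3$ if $k=n/p$.

**Theorem 1.** *For all $N,M\ge1$ there are $N$-point sets $Y_1,\dots,Y_M\subset\mathcal X\setminus G$ such that every $v\in\mathcal V$ satisfies*

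$$\frac1M\sum_{i=1}^M\Delta(v,Y_i)^q\le C\big(M^{-qk/n}+\Lambda^q\Psi(1/M)+\Psi(1/N)\big). \tag{6}$$

*Proof.* Draw all $s=MN$ points independently from $\mu$, and put $D_0=\{(i,y):y\in Y_i\}$. Let $J\ge0$ be least with $2^{Jn}\ge M$. Let $\mathcal F$ consist of the functions

$$F=\sum_{j=0}^J2^{-jk}F_j,\qquad F_j(i,x)=2^{jk}\sum_b\langle u_i,w_{j,b}\rangle\phi_{j,b}(x),$$

with all vectors in the unit ball. They satisfy $|F|\le1$. They also lie in a finite dimensional space, so the suprema below are measurable.

Grothendieck's inequality says that the matrix $(\langle u_i,w_{j,b}\rangle)_{i,b}$ lies in twice the convex hull of the sign matrices $(\sigma_i\tau_b)_{i,b}$; see [9]. Hence $F_j\in\operatorname{co}\mathcal A_j$, where $\mathcal A_j$ consists of the functions $2^{jk+1}\sigma_i\sum_b\tau_b\phi_{j,b}(x)$. These are bounded by $1$, and $\log|\mathcal A_j|\le M+B_j$.

We will bound the expectation of

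$$\Gamma=\sup_{F\in\mathcal F}\Big(\frac1M\sum_i\|F(i,\cdot)\|_q^q-\frac{6^{q+1}}s\sum_{D_0}|F|^q\Big).$$

If $D_1$ is an independent copy of $D_0$, Jensen's inequality gives

$$\mathbb E\Gamma\le\frac1s\,\mathbb E\sup_F\Big(\sum_{D_1}|F|^q-6^{q+1}\sum_{D_0}|F|^q\Big). \tag{7}$$

Pair each point with its copy and condition on the unordered pairs. The set $D=D_0\cup D_1$, which almost surely has $2s$ elements, is now fixed. Independent fair coins decide which member of each pair lies in $D_0$.

*Describing the level sets.* Fix integers $a_0,\dots,a_J$ with $\sum_j2^{-a_j}\le1$, to be chosen later, and put $t_j(r)=r+a_j-jk$. Given $F$, apply Lemma 2 on $D$ to each $F_j$, obtaining multisets $I_{j,t}$ of sizes $m_{j,t}$. For $r\ge1$ let

$$F^{(r)}=\sum_j2^{-jk}[I_{j,1},\dots,I_{j,t_j(r)}],\qquad S_r=\{z\in D:|F^{(r)}(z)|>2\cdot2^{-r}\},$$

where the bracket means $0$ if $t_j(r)\le0$. Then $|F-F^{(r)}|\le2^{-r}$, so

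$$\{|F|>3\cdot2^{-r}\}\subset S_r\subset\{|F|>2^{-r}\}.$$

Consequently, on $D$,

$$6^{-q}|F|^q\le\sum_{r\ge1}2^{-qr}\mathbf 1_{S_r}\le2|F|^q. \tag{8}$$

Call a *description* any choice of $r\ge1$ and of multisets $I_{j,t}$ for $j\le J$ and $1\le t\le t_j(r)$. It determines a subset of $D$ by the formulas above. Give it the cost $r+\sum_{j,t}\kappa(|I_{j,t}|)$, where

$$\kappa(m)=1+m+\log\binom{4s+m-1}{m}.$$

The binomial coefficient counts the multisets of size $m$, so the sum of $e^{-\text{cost}}$ over all descriptions is at most $1$. For $S\subset D$, let $\ell(S)$ be the minimum of $2s$ and the costs of its descriptions. Then $\sum_Se^{-\ell(S)}\le2$.

*Comparing the two samples.* Put $\xi(S)=|S\cap D_1|-3|S\cap D_0|$. Each pair contributes a factor $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2<1$ to $\mathbb Ee^{\xi(S)/2}$. Therefore $\Xi=\max_S(\xi(S)/2-\ell(S))_+$ satisfies $\mathbb Ee^\Xi\le3$, and $\mathbb E\Xi\le\log3$. By (8),

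$$\sum_{D_1}|F|^q-6^{q+1}\sum_{D_0}|F|^q\le2\cdot6^q\Big(\Xi+\sum_r2^{-qr}\ell(S_r)\Big). \tag{9}$$

*Summing the costs.* We have $\min(2s,\kappa(m))\le1+Cs\,\psi(m/s)$. The multiset $I_{j,t}$ is used in $S_r$ only if $r\ge t-a_j+jk$. Thus

$$\frac1s\sum_r2^{-qr}\ell(S_r)\le\frac Cs+C\sum_j2^{q(a_j-jk)}\Big(\frac1s+\sum_{t\ge1}2^{-qt}\psi(m_{j,t}/s)\Big). \tag{10}$$

Put $\theta_j=(M+B_j)/s$, so that $\sum_t4^{-t}m_{j,t}/s\le2\theta_j$ by Lemma 2. If $q\ge2$, concavity bounds the inner sum in (10) by $\psi(2\theta_j)$. If $q<2$, that sum is at most

$$\sum_t2^{-qt}\psi(2\cdot4^t\theta_j)\le C\theta_j^{q/2},$$

since $x^{-q/2}\psi(x)$ decays like a power at both $0$ and $\infty$. In either case it is at most $C\Psi(\theta_j)$. As $\theta_j\le1/N+C2^{jn}/M$, the bounds (7), (9) and (10) give

$$\mathbb E\Gamma\le C\sum_{j=0}^J2^{q(a_j-jk)}\big(\Psi(1/N)+\Psi(2^{jn}/M)\big).$$

If $k\ne n/p$, let $\varepsilon=\frac12\min(k,|k-n/p|)$ and let $a_j$ be $\lceil\varepsilon\min(j,J-j)\rceil$ plus a large enough integer constant. If $k=n/p$, let $a_j=\lceil2\log_2(j+2)\rceil$. The terms containing $\Psi(1/N)$ always sum to at most $C\Psi(1/N)$. The other terms are bounded as follows.

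- If $k>n/p$, term $j$ is at most $C2^{-q\varepsilon j}\Psi(1/M)$.
- If $k<n/p$, term $J-l$ is at most $C(1+l)2^{-q\varepsilon l}2^{-qJk}$.
- If $k=n/p$, term $j$ is at most $C(j+2)^{2q}\Psi(1/M)$.

So $\mathbb E\Gamma$ is bounded by the right side of (6).

Fix a sample of distinct points outside $G$ with $\Gamma\le\mathbb E\Gamma$. Given $v$, take any $u_i$ admissible in the definition of $\Delta(v,Y_i)$. The corresponding $F(i,x)$ is within $2^{-Jk}\le M^{-k/n}$ of $\langle u_i,v(x)\rangle$. Moreover,

$$\frac1N\sum_{y\in Y_i}|\langle u_i,v(y)\rangle|^q\le N^{-q/p}\le\Psi(1/N).$$

The definition of $\Gamma$ now gives (6). □

For $q\ge2$ the bound (6) contains a factor $\log N$ however large $M$ is. To reduce it, we estimate the probability that a sample is unusually good. Write $\gamma(z)=1/(e^z-1)$.

**Lemma 3.** *Let $v:\mathcal X\to\mathbb R^d$ be Borel with $|v|\le1$, let $\Sigma=\int vv^\top d\mu$, and let $L\ge1$. If $Y$ is a Poisson process with intensity $N\mu$, then with probability at least $\frac12e^{-8N\gamma(L)}$,*

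$$|Y|\le8N\qquad\text{and}\qquad\frac N2\Sigma\preceq LI+\sum_{y\in Y}v(y)v(y)^\top.$$

*Proof.* Let $W(Z)=\det(I-e^{-Z})$. For $Z\succ0$ and $|w|\le1$, put $U(t)=W(Z+tww^\top)$. Work in an eigenbasis of $Z+tww^\top$, with eigenvalues $z_a$. The derivative formula for matrix functions [15, Thm. V.3.3] gives

$$\frac{U'}U=\sum_a\gamma(z_a)w_a^2,\qquad\Big(\frac{U'}U\Big)'=\sum_{a,b}\gamma[z_a,z_b]w_a^2w_b^2,$$

where $\gamma[y,z]$ is the divided difference. By convexity of the exponential,

$$-\gamma[y,z]=\gamma(y)\gamma(z)\frac{e^y-e^z}{y-z}\le\gamma(y)\gamma(z)\frac{e^y+e^z}2=\gamma(y)\gamma(z)+\frac{\gamma(y)+\gamma(z)}2.$$

Hence $U''\ge-|w|^2U'\ge-U'$, so $U'(t)\ge e^{-t}U'(0)$ for $t\ge0$. Integrating over $[0,1]$,

$$W(Z+ww^\top)-W(Z)\ge\tfrac12W(Z)\,w^\top\gamma(Z)w. \tag{11}$$

Let points with law $\mu$ arrive at rate one, with $Y$ the arrivals up to time $N$, and put

$$Z_t=LI-\frac t2\Sigma+\sum_{y\text{ arrived by }t}v(y)v(y)^\top.$$

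Let $\tau$ be the first time $Z_t$ is not positive definite. The jumps are positive semidefinite, so $Z_\tau$ is singular and $W(Z_\tau)=0$. Before $\tau$, the drift changes $W$ at rate $-\frac12W\operatorname{tr}(\gamma(Z_t)\Sigma)$. By (11), the jumps compensate for this in expectation. Since $W$ and its gradient are bounded on the positive semidefinite cone, Dynkin's formula gives

$$W(Z_0)\le\mathbb E[W(Z_N);\,\tau>N].$$

The function $\log(1-e^{-z})$ is concave with derivative $\gamma$. So on $\{\tau>N\}$,

$$W(Z_N)/W(Z_0)\le e^{\gamma(L)\operatorname{tr}(Z_N-LI)}\le e^{\gamma(L)|Y|}.$$

As $\gamma(L)\le1$, we also have

$$\mathbb E[e^{\gamma(L)|Y|};\,|Y|>8N]\le e^{-8N}\mathbb Ee^{2|Y|}=e^{(e^2-9)N}\le\tfrac12.$$

Together these give $\frac12\le e^{8N\gamma(L)}\,\mathbb P(\tau>N,\ |Y|\le8N)$. □

**Theorem 2.** *Let $q\ge2$. There is a constant $a\ge1$ such that for $N\ge2$ and $M\ge N^a$ there are sets $Y_1,\dots,Y_M\subset\mathcal X\setminus G$, each of at most $8N$ points, with*

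$$\min_i\Delta(v,Y_i)^q\le C\,\frac{\log(2+N/\log2M)}N\qquad\text{for all }v\in\mathcal V.$$

*Proof.* Truncate (3) at the first level $J$ with $2^{-Jk}\le1/N$. This leaves $d\le CN^{1+n/k}$ vectors, which after an isometry lie in $\mathbb R^d$. Round them to a $1/N$-net of the unit ball with at most $(3N)^d$ elements. Each $v$ is then uniformly within $2/N$ of one of at most $(3N)^{d^2}$ maps $\tilde v$, each with $|\tilde v|\le1$.

Take $M$ independent Poisson samples and $L=\log(3+16N/\log M)$. For a given $\tilde v$, each sample satisfies the conclusion of Lemma 3 with probability at least $\frac12M^{-1/2}$. The probability that some $\tilde v$ has no such sample is therefore at most $(3N)^{d^2}e^{-\sqrt M/2}$, which is below $1$ if $a$ is large. Fix a successful outcome with distinct points outside $G$, and replace samples with more than $8N$ points by the empty set.

Given $v$, choose $Y_i$ successful for $\tilde v$. An admissible $u$ satisfies $\sum_{Y_i}\langle u,\tilde v\rangle^2\le2+64/N$. The matrix inequality of Lemma 3 then gives $\|\langle u,\tilde v\rangle\|_2^2\le CL/N$. Since $|\langle u,v\rangle|\le1$,

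$$\|\langle u,v\rangle\|_q^q\le\|\langle u,v\rangle\|_2^2\le CL/N.\qquad\square$$

## VI. Lower Bounds on Convergence Rate

Define

$$\rho_q(N,M)=\begin{cases}M^{-k/n}+M^{-1/2}+N^{-1/2},&1\le q<2,\\[1mm] M^{-k/n}+\left(\dfrac{\log2M}M\right)^{1/q}+\left(\dfrac{\log(2+N/\log2M)}N\right)^{1/q},&2\le q<\infty.\end{cases}$$

Each term comes from a different kernel, and all of these kernels are built in the same way.

**Lemma 4.** *For every $B\ge1$ there are disjoint cubes $\Omega_1,\dots,\Omega_B\subset\mathcal X$ with the following property. Any vectors $w_1,\dots,w_B$ in a Euclidean unit ball determine a kernel $\mathcal K\in\mathbb K$ such that*

$$e_q(\mathcal K,X)\ge cB^{-k/n}\Big(\frac1B\sum_b|\langle u,w_b\rangle|^q\Big)^{1/q},\qquad e_{\rm int}(\mathcal K,X)\ge cB^{-k/n}\Big|\frac1B\sum_b\langle u,w_b\rangle\Big|,$$

*whenever $|u|\le1$ and $\langle u,w_b\rangle=0$ for every $\Omega_b$ that meets $X$.*

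*Proof.* Take disjoint open cubes $x_b+\delta(0,1)^n\subset\mathcal X$ with $\delta=cB^{-1/n}\le1$. Fix a nonzero smooth $\zeta\ge0$, compactly supported in $(0,1)^n$, whose derivatives of orders $0,\dots,2k$ are bounded by $1$. Put

$$\Phi(x)=\sum_b\delta^k\zeta((x-x_b)/\delta)\,w_b,\qquad\mathcal K(x,y)=\langle\Phi(x),\Phi(y)\rangle.$$

For $|\alpha|+|\beta|\le2k$ we have $|D_x^\alpha D_y^\beta\mathcal K|\le\delta^{2k-|\alpha|-|\beta|}\le1$. The function $\langle u,\Phi\rangle$ has norm at most $1$ and vanishes on $X$. Its $L_q$ norm and its integral give the two bounds. □

**Theorem 3.** *For all $N,M\ge1$,*

$$E_q(N,M)\ge cN^{-k/n}\rho_q(N,M),\qquad E_{\rm int}(N,M)\ge cN^{-k/n}\rho_1(N,M).$$

*Proof.* Fix $X_1,\dots,X_M$. It suffices to obtain each term separately, and we may use $e_q\ge e_{\rm int}$.

First take $B=2MN$. At least half the cubes meet no $X_i$. Put $w_b=1$ on these, $w_b=0$ on the others, and $u=1$. This gives the term $M^{-k/n}$.

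From now on let $B=4N$ and $O_i=\{b:\Omega_b\cap X_i\ne\emptyset\}$, so that $|O_i|\le N$. We write $u_i$ for the vector used with $X_i$, and $\mathbf e_1,\mathbf e_2,\dots$ for orthonormal vectors. The two choices

$$w_b=\mathbf e_b,\quad u_i=B^{-1/2}\sum_{b\notin O_i}\mathbf e_b\qquad\text{and}\qquad u_i=\mathbf e_i,\quad w_b=M^{-1/2}\sum_{i:\,b\notin O_i}\mathbf e_i$$

give the terms $N^{-1/2}$ and $M^{-1/2}$. This settles quadrature and $q<2$.

For $q\ge2$, call $t$ *feasible* if there are disjoint groups of $t$ indices such that every $O_i$ misses some group. Give all indices of a group the same $w_b$, using orthonormal vectors for different groups and $0$ elsewhere. Let $u_i$ be the vector of a group missed by $O_i$. Then

$$\min_ie_q(\mathcal K,X_i)\ge cN^{-k/n}(t/N)^{1/q}.$$

The value $t=1$ is always feasible. We show that two further values are feasible whenever they are positive.

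*The value $t=\lfloor\log_4(N/\log2M)\rfloor$.* Draw $\lfloor N/t\rfloor$ groups at random without replacement. At most $N$ indices are drawn, so each draw avoids $O_i$ with conditional probability at least $1/2$. Since $\lfloor N/t\rfloor\ge2^{-t}N$, the probability that $O_i$ meets every group is at most

$$\exp(-2^{-t}\lfloor N/t\rfloor)\le\exp(-4^{-t}N)\le1/(2M). \tag{12}$$

A union bound shows that $t$ is feasible, which gives the third term of $\rho_q$.

*The value $t=\lfloor Na/(2M)\rfloor$, where $M\ge16$ and $a=\lfloor\log_{16}M\rfloor$.* We form the groups greedily. Suppose that at most $N$ indices have been used, and that $m\ge4a$ of the sets $O_i$ still need a group. At most $2N$ indices lie in more than $m/2$ of these sets. So at least $N$ unused indices each lie outside at least $m/2$ of them.

Choose $a$ of the $m$ sets at random. Each such index lies outside all of them with probability at least $((m/2-a)/m)^a\ge4^{-a}\ge M^{-1/2}$. Hence some $a$ sets all miss at least $N/\sqrt M\ge t$ unused indices, and one new group serves these $a$ sets.

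When fewer than $4a$ sets remain, give each its own group from the at least $2N$ unused indices that it misses. In total we form at most $M/a+4a\le2M/a$ groups, so we never use more than $N$ indices. This gives the second term of $\rho_q$. For $M<16$ that term is comparable to the first. □

## VII. Main Result

**Theorem 4.** *Let $1\le q<\infty$ and $k\ne n/\max(q,2)$. Then for all $N,M\ge1$,*

$$E_q(N,M)\asymp N^{-k/n}\rho_q(N,M).$$

*The upper bound also holds for regression with any $0\le\lambda\le N^{-2k/n}$. If $k\ne n/2$, then*

$$E_{\rm int}(N,M)\asymp N^{-k/n}\big(M^{-k/n}+M^{-1/2}+N^{-1/2}\big).$$

*In the excluded cases the lower bounds remain true, and the upper bounds hold with the middle term multiplied by $(1+\log M)^3$.*

*Proof.* The lower bounds are Theorem 3.

The sets $G\cup Y_i$ of Section V have at most $C_0N$ points for some constant $C_0$. We apply that section with $\lfloor N/C_0\rfloor$ in place of $N$, which changes the bounds only by constants. For $N<2C_0$ the trivial bound $e_{q,\lambda}\le1$ suffices. Thus (5) and Theorem 1 give sets $X_i$ of at most $N$ points such that, for all $\mathcal K\in\mathbb K$,

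$$\frac1M\sum_ie_{q,\lambda}(\mathcal K,X_i)^q\le CN^{-qk/n}\big(M^{-qk/n}+\Lambda^q\Psi(1/M)+\Psi(1/N)\big). \tag{13}$$

This proves the upper bound for $q<2$, and hence for quadrature. It also proves it for $q\ge2$ and $M<N^a$, with $a$ as in Theorem 2, because then $\log(2+N/\log2M)\ge c\log(eN)$. For $M\ge N^a$ we use (5) and Theorem 2. □

## VIII. Discussion

### A. One Sequence for All Kernels

A sequence of sets $X_N$ contains a list of $T$ sets in each block $T\le N<2T$. So the exponent $k/n$ of [3] can be beaten for most $N$ by centers that do not depend on the kernel.

**Corollary 1.** *Let $k\ne n/2$. Put $r(T)=T^{-k/n-1/2}\sqrt{\log2T}$ if $k>n/2$, and $r(T)=T^{-2k/n}$ if $k<n/2$. There is a fixed sequence with $|X_N|\le N$ such that, for every $\mathcal K\in\mathbb K$ and every power of two $T$,*

$$\frac1T\sum_{N=T}^{2T-1}e_2(\mathcal K,X_N)^2\le Cr(T)^2.$$

*Conversely, for every sequence with $|X_N|\le N$ and every $T$, some $\mathcal K\in\mathbb K$ has $e_2(\mathcal K,X_N)\ge cr(T)$ throughout the block.*

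*Proof.* Fill each block using (13) with $N=M=T$. For the converse, apply Theorem 3 to $E_2(2T,T)$. □

Nested sets cannot achieve this. If $X_N\subset X_{N+1}$ for all $N$, a kernel with error at least $cT^{-k/n}$ on $X_{2T}$ has at least that error on the whole block.

### B. Random Centers

**Corollary 2.** *For every $k\ge1$ and $2\le q<\infty$,*

$$\inf_X\ \sup_{\mathcal K\in\mathbb K}\ \mathbb E\,e_q(\mathcal K,X)\asymp N^{-k/n}\Big(\frac{\log2N}N\Big)^{1/q},$$

*where the infimum is over random sets of at most $N$ points.*

*Proof.* For the upper bound, choose uniformly from the list in (13), with $M$ large. For the lower bound, use the random groups in (12) with $M=1$, or singletons if $t<1$. Their distribution does not depend on $X$, and for each fixed $X$ they give the stated error with probability at least $1/2$. Fubini's theorem then supplies a single kernel. □

### C. Equispaced Centers

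The sequence of Corollary 1 comes from a random construction. The most familiar sequence also beats the fill distance bound for most $N$, though by less. Let $\mathcal X=(0,1)$, $U_N=\{1/N,\dots,(N-1)/N\}$ and

$$\nu=k+\frac1{4k+4}=\frac{(k+1/2)^2}{k+1}.$$

For $n=1$, this is the exponent that [3] guarantees for algorithms adapted to the kernel.

**Theorem 5.** *For every $\mathcal K\in\mathbb K$, integer $T\ge1$ and $0<\varepsilon<1$, all but at most $\varepsilon T$ of the integers $T\le N<2T$ satisfy*

$$e_2(\mathcal K,U_N)\le C\varepsilon^{-1}N^{-\nu}.$$

*For every $T$, some shift invariant $\mathcal K_T\in\mathbb K$ has $e_2(\mathcal K_T,U_N)\ge cN^{-\nu}$ throughout the block. A single shift invariant $\mathcal K\in\mathbb K$ has $e_2(\mathcal K,U_N)\ge cN^{-\nu}/\log2N$ for all $N$.*

*Proof.* For $1\le R\le T$, define the Hilbert norm $\|f\|_R^2=\|f\|^2+R^{2k+1}\|f\|_2^2$. On an interval of length $1/R$ containing $x$, the Taylor polynomial $T_xf$ of degree $k-1$ has $L_2$ norm at most $\|f\|_2+R^{-k-1/2}\|f\|$. Scaling, and (1) for $j=k$, give

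$$|f^{(j)}(x)|\le CR^{j-k}\|f\|_R,\qquad0\le j\le k.$$

Choose a smooth $\chi:(0,1)\to[0,1]$ of compact support, equal to $1$ outside a set of measure at most $1/R$, with $|\chi^{(j)}|\le CR^j$ for $j\le k$. By the Leibniz rule, the bilinear form $\beta_x(f,g)=(\chi fg)^{(k)}(x)$ is a sum of boundedly many rank one forms of norm at most $CR^{-k}$. Its Hilbert–Schmidt norm for $\|\cdot\|_R$ is therefore at most $CR^{-k}$.

Let $b_\xi$ be the Hilbert–Schmidt norm of $\int_0^1\beta_xe^{-2\pi i\xi x}dx$. Bessel's inequality and integration by parts give

$$\sum_{\xi\in\mathbb Z}b_\xi^2\le CR^{-2k},\qquad|\widehat{\chi f^2}(\xi)|\le|\xi|^{-k}b_\xi\|f\|_R^2\quad(\xi\ne0).$$

If $f|U_N=0$, the periodic $C^1$ function $\chi f^2$ vanishes on $N^{-1}\mathbb Z$. Its Fourier coefficients at the multiples of $N$ therefore sum to zero, and

$$\int\chi f^2\le\eta_N\|f\|_R^2,\qquad\eta_N=\sum_{l\ne0}|lN|^{-k}b_{lN}.$$

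Let $d(\xi)$ count the divisors of $\xi$ in $[T,2T)$. With $N,N'$ running over the block and $g$ denoting their greatest common divisor,

$$\sum_{\xi\ne0}\frac{d(\xi)^2}{\xi^{2k}}\le C\sum_{N,N'}\operatorname{lcm}(N,N')^{-2k}\le CT^{-4k}\sum_{g\le2T}g^{2k}\Big(\frac{2T}g\Big)^2\le CT^{1-2k}.$$

Cauchy–Schwarz now gives $T^{-1}\sum_N\eta_N\le C_2R^{-k}T^{-k-1/2}$, where we take $C_2\ge1$.

Choose $R$ by $R^{k+1}=\varepsilon T^{k+1/2}/(2C_2)$. It suffices to prove $e_2\le CR^{-k-1/2}$, which is trivial if $R<1$. Otherwise, by Markov's inequality, all but at most $\varepsilon T$ values of $N$ have $\eta_N\le\frac12R^{-2k-1}$.

Take such an $N$, and $f$ with $\|f\|\le1$ and $f|U_N=0$. The error formula for polynomial interpolation at the $k$ nearest nodes, or (1) if $N\le k$, gives $|f|\le CT^{-k}$. Hence

$$\|f\|_2^2=\int(1-\chi)f^2+\int\chi f^2\le CT^{-2k}R^{-1}+\tfrac12R^{-2k-1}+\tfrac12\|f\|_2^2.$$

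Since $R\le T$, this proves the upper bound.

For the lower bound, let $R=\lceil T^{(2k+1)/(2k+2)}\rceil$ and

$$A=\{0,\dots,R-1\}\cup(R\mathbb Z\cap[T,3T]).$$

Then $\sum_{a\in A}(1+2\pi a)^{2k}\le C(R^{2k+1}+T^{2k+1}/R)\le CR^{2k+1}$, so for small enough $c$

$$\mathcal K_T(x,y)=cR^{-2k-1}\sum_{a\in A}\cos2\pi a(x-y)$$

belongs to $\mathbb K$. Every $N$ in the block equals $a-a'$ with $a=R\lceil N/R\rceil\in A$ and $0\le a'<R$. The function $f(x)=\cos2\pi ax-\cos2\pi a'x$ vanishes on $U_N$, and has $\|f\|_2\ge1$ and $\|f\|\le CR^{k+1/2}\le CT^\nu$.

Finally, take $\mathcal K=\sum_{j\ge0}\mathcal K_{2^j}/(2(j+1)^2)\in\mathbb K$. Passing from $\mathcal K_{2^j}$ to $\mathcal K$ multiplies the norm of $f$ by at most $\sqrt2(j+1)$, which gives the last claim. □

## IX. Conclusions and Further Work

The rate $N^{-k/n}$ of [1] cannot be improved for any single set of centers, but one kernel cannot force it on many well chosen sets. Theorem 4 gives the exact trade-off with the number of sets, for regression as well as interpolation.

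Two questions remain open. At $k=n/\max(q,2)$ our bounds differ by a power of $\log M$, and we have not determined the correct power. Our optimal lists also come from a probabilistic argument. Theorem 5 shows that equispaced centers do not attain the rate of Corollary 1, and we do not know an explicit sequence that does.
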